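# Coupled Uncertainty Costs a Factor of $S$ in Robust Reinforcement Learning: Double Pessimism and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn a distributionally robust policy when the adversary shares a total-variation budget among states, so that the robust set is not rectangular. With $S$ states and $A$ actions, rectangular problems can be solved to accuracy $\varepsilon$ from $\tilde O(SA/\varepsilon^2)$ simulator calls. We prove that coupled problems require $\tilde\Theta(S^2A/\varepsilon^2)$ calls, as many as learning the whole transition model. For Markov policies, the lower bound holds even if the adversary may perturb just one state, and it holds for the global $\ell_1$ ball.

We also settle the offline problem under robust partial coverage with coefficient $C$. Its sample complexity is $\tilde\Theta(CSA/\varepsilon^2)$ for Markov policies and $\tilde\Theta(CS^2A/\varepsilon^2)$ for history-dependent policies. One algorithm attains all of these rates. It combines the double pessimism principle of Blanchet, Lu, Zhang and Zhong with a confidence region that constrains the rows of the transition kernel jointly. All rates are worst-case over the coupling and suppress logarithms and polynomial factors of the horizon.

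## 1 Introduction

A robust Markov decision process (RMDP) scores a policy by its worst return over a set of transition kernels around a nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). Most of the theory takes this set to be *rectangular*: the adversary has a separate budget at each state or state-action pair. Rectangularity gives a Bellman equation, but it also lets everything go wrong at once. Less conservative models give the adversary one shared budget (Mannor et al., 2012; Kumar et al., 2025).

Such coupling is known to make planning NP-hard in general (Wiesemann et al., 2013). Its statistical cost has remained unclear. Early bounds for rectangular RMDPs were quadratic in $S$, and later work made them linear by using the Bellman equation. To our knowledge, no result says whether a linear bound survives without that equation. We ask:

> **Q1:** *Does coupling increase the number of samples needed to learn a robust policy?*
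>
> **Q2:** *What is the optimal guarantee for a coupled RMDP when the data have only partial coverage?*

Our starting point is the double pessimism principle of Blanchet et al. (2023). It evaluates a policy by an infimum over a confidence region, followed by an infimum over the robust set. Their analysis assumes rectangularity, but the estimator can be defined without a Bellman equation. Their tabular rate, $\sqrt{CS^2A/n}$, is loose in their setting. We show that it is the minimax rate once budgets are coupled and policies have memory.

### 1.1 Our Contributions

- **A statistical separation.** Suppose the adversary may perturb a single state by $\rho$, or may spread a total budget $\rho$ over all transitions. Then learning an $\varepsilon$-optimal Markov policy takes $\Omega(\rho^4S^2A/(\varepsilon^2\log S))$ adaptive simulator calls (Theorem 4.3).

- **An optimal algorithm under robust partial coverage.** We give a doubly pessimistic algorithm for arbitrary coupled budgets (Theorem 3.1). Against Markov policies its error is $\tilde O(H^2\sqrt{CSA/n})$. This saves a factor of $S$ in sample size over Blanchet et al. (2023), and the dependence on $C,S,A,n$ is optimal (Theorem 3.4).

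- **Extension to history-dependent policies.** In the worst case over couplings, memory does not remove the simulator lower bound (Theorem 5.1). Offline, competing with policies that have memory costs a further factor of $S$ (Theorem 5.2).

### 1.2 Related Works

| Robust set and policy class | Simulator | Offline |
|---|---|---|
| $\mathcal S\times\mathcal A$-rectangular | $\tilde O(SA/\varepsilon^2)$ (Xu et al., 2023) | $\tilde O(CS^2A/\varepsilon^2)$ (Blanchet et al., 2023) |
| Coupled, Markov (this work) | $\tilde\Theta(S^2A/\varepsilon^2)$ | $\tilde\Theta(CSA/\varepsilon^2)$ |
| Coupled, history-dependent (this work) | $\tilde\Theta(S^2A/\varepsilon^2)$ | $\tilde\Theta(CS^2A/\varepsilon^2)$ |

*Table 1: Sample complexity for total-variation robust sets, omitting polynomial factors of the horizon. The theorems state the parameter ranges of the lower bounds.*

**Learning rectangular RMDPs.** Yang et al. (2022) prove bounds quadratic in $S$. Linear bounds for total-variation balls are due to Xu et al. (2023) and Shi et al. (2023). Shi and Chi (2022) obtain a linear offline bound for KL balls, using a sup-norm coverage coefficient. Recent average-reward results also assume rectangularity (Lu et al., 2026; Yang et al., 2026).

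**Coupled robust sets.** Mannor et al. (2012) bound the number of perturbed states. Li et al. (2023) develop policy gradient methods for non-rectangular sets. Kumar et al. (2025) study global norm balls and write them as unions of rectangular sets, a representation that we adopt. These works concern planning with a known robust set.

**Pessimism and quadratic lower bounds.** Our upper bound builds on model-based pessimism (Uehara and Sun, 2022) and uses the change-of-kernel argument of Blanchet et al. (2023). Its $\ell_1$ term is a robust analogue of the bound of Yin and Wang (2021a). Quadratic dependence on $S$ is necessary for reward-free exploration (Jin et al., 2020) and uniform policy evaluation (Yin and Wang, 2021b). Those tasks involve many rewards or policies, whereas ours asks for one policy under one known reward. Our simulator lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011), which underlies the $S/\log S$ barrier for estimating $\ell_1$ distances (Valiant and Valiant, 2011; Jiao et al., 2018).

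### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, $x\vee y=\max\{x,y\}$ and $\langle p,f\rangle=\sum_xp(x)f(x)$. The total-variation distance is $D_{\rm TV}(p,q)=\max_E|p(E)-q(E)|$. Logarithms are natural unless a base is shown. The symbols $c,c_0,c_1,S_0,\ell_0$ denote positive absolute constants.

## 2 Preliminaries on Coupled Robust Markov Decision Processes

### 2.1 A Unified Framework of Budget Sets

Consider a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, a horizon $H$, a fixed initial state $s_1$, and known rewards $R_h(s,a)\in[0,1]$. A *row* is a triple $(h,s,a)$ with $h<H$. The nominal kernel $P^\star$ assigns an unknown distribution $P^\star_h(\cdot|s,a)$ to each row.

A *budget set* $\mathcal B$ is a known, nonempty set of vectors $b$ that assign a radius $b_h(s,a)\in[0,1]$ to each row. It defines the robust set
$$
\Phi(P)=\bigcup_{b\in\mathcal B}\Phi_b(P),\qquad 
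\Phi_b(P)=\big\{Q:\ D_{\rm TV}\big(Q_h(\cdot|s,a),P_h(\cdot|s,a)\big)\le b_h(s,a)\ \text{for every row}\big\}.
$$

**Example 2.1 (Rectangular sets).** A singleton $\mathcal B$ gives an $\mathcal S\times\mathcal A$-rectangular set. The constraints $\sum_ab_h(s,a)\le\rho_h$ for all $(h,s)$ give an $\mathcal S$-rectangular set.

**Example 2.2 (Global $\ell_1$ ball).** The constraint $\sum_{h,s,a}b_h(s,a)\le\rho$ gives the episodic version of the $\ell_1$ set of Kumar et al. (2025).

**Example 2.3 ($k$ strikes).** All radii are at most $\rho$, and they vanish outside at most $k$ pairs $(h,s)$. This is the non-adaptive model of Mannor et al. (2012) with total-variation balls.

**Policies and robust values.** Let $\Pi_{\rm M}\subseteq\Pi_{\rm H}$ be the randomized Markov policies and the randomized history-dependent policies. Under a policy $\pi$ and a kernel $Q$, let $V^\pi(Q)$ be the expected total reward and $d^\pi_{Q,h}$ the law of $(s_h,a_h)$. The robust value is
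$$
J(\pi;P)=\inf_{Q\in\Phi(P)}V^\pi(Q),\qquad J(\pi)=J(\pi;P^\star).
$$
In general $J$ satisfies no Bellman equation, but each piece $\Phi_b$ does. For a distribution $p$ and a radius $r$, put $T_r(p,V)=\min\{\langle q,V\rangle:D_{\rm TV}(q,p)\le r\}$.

**Proposition 2.4 (Iyengar, 2005; Nilim and El Ghaoui, 2005).** *Fix $P$, $b$ and $\pi\in\Pi_{\rm M}$. Let $V^b_H(s)=\sum_a\pi_H(a|s)R_H(s,a)$ and, for $h<H$,*
$$
V^b_h(s)=\sum_a\pi_h(a|s)\Big[R_h(s,a)+T_{b_h(s,a)}\big(P_h(\cdot|s,a),V^b_{h+1}\big)\Big].
$$
*Then $V^b_1(s_1)=\min_{Q\in\Phi_b(P)}V^\pi(Q)$.*

### 2.2 Learning Protocols

**Simulator.** The learner makes at most $n$ adaptive queries. Each query names a row and returns a fresh sample from that row of $P^\star$.

**Offline dataset.** For each $h<H$, the learner receives $n$ i.i.d. triples with $(s,a)\sim\mu_h$ and $s'\sim P^\star_h(\cdot|s,a)$. Different steps may be dependent, so this includes $n$ trajectories of a behavior policy. We measure coverage by the robust partial coverage coefficient of Blanchet et al. (2023), with $0/0=0$:
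$$
C(\pi)=\max_{h<H}\ \sup_{Q\in\Phi(P^\star)}\ \sum_{s,a}\frac{d^\pi_{Q,h}(s,a)^2}{\mu_h(s,a)}.
$$

**Learning objective.** For $\Pi\in\{\Pi_{\rm M},\Pi_{\rm H}\}$, the learner seeks $\hat\pi\in\Pi$ with small
$$
\mathrm{SubOpt}_\Pi(\hat\pi)=\max_{\pi\in\Pi}J(\pi)-J(\hat\pi).
$$

## 3 Double Pessimism for Coupled RMDPs: Algorithm and Unified Theory

### 3.1 Algorithm Framework

**Model estimation step.** Let $N_h(s,a)$ be the number of samples of a row. Let $\hat P_h(\cdot|s,a)$ be their empirical distribution, chosen arbitrarily if there are none. Given $\delta\in(0,1)$, set
$$
\tau=\sqrt{\tfrac12\log(2SA)},\qquad \xi=S+\log(eH/\delta).
$$
For a kernel $P$ and a set $E\subseteq\mathcal S$, define the excess error
$$
Y^P_{h,E}(s,a)=\Big(\sqrt{N_h(s,a)}\,\big|P_h(E|s,a)-\hat P_h(E|s,a)\big|-\tau\Big)_+ .
$$
The confidence region is
$$
\hat{\mathcal P}=\Big\{P:\ \sum_{s,a}Y^P_{h,E}(s,a)^2\le\xi\ \text{ for all }h<H\text{ and }E\subseteq\mathcal S\Big\}. \tag{1}
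$$
Any one row may have a normalized error of order $\sqrt S$ on some set $E$. The region (1) prevents many rows from having such an error on the same set.

**Doubly pessimistic policy optimization step.** Output
$$
\hat\pi\in\arg\max_{\pi\in\Pi}\ \underline J(\pi),\qquad 
\underline J(\pi)=\inf_{P\in\hat{\mathcal P}}\ \inf_{Q\in\Phi(P)}V^\pi(Q). \tag{2}
$$
A maximizer exists because $\Pi$ is compact and $\underline J$ is an infimum of uniformly Lipschitz functions of $\pi$.

### 3.2 Unified Theoretical Analysis

For $p\in\{1,2\}$, define the robust widths
$$
W_p(\pi)=\sum_{h<H}\ \sup_{Q\in\Phi(P^\star)}\left\|\frac{d^\pi_{Q,h}}{\sqrt{N_h\vee1}}\right\|_p ,
$$
where the norm is taken over state-action pairs.

**Theorem 3.1 (Suboptimality of double pessimism).** *Let $\mathcal B$ be any budget set. Suppose the data are offline, or come from a simulator with fixed counts $N_h(s,a)$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*
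$$
J(\pi)-J(\hat\pi)\le 2H\big(\tau+\sqrt\xi\big)W_1(\pi), \tag{3}
$$
*and every $\pi\in\Pi_{\rm M}$ satisfies*
$$
J(\pi)-J(\hat\pi)\le 2H\big(\tau W_1(\pi)+\sqrt\xi\,W_2(\pi)\big). \tag{4}
$$

*Proof.* The proof is in Appendix A. ∎

In (4), the factor $\sqrt\xi\approx\sqrt S$ multiplies only the smaller width $W_2$. It matters most when the comparator concentrates on a few rows.

**Corollary 3.2 (Robust partial coverage).** *Let $L=\log(eSAH/\delta)$. With offline data and probability at least $1-2\delta$,*
$$
J(\pi)-J(\hat\pi)\le 12H^2L\cdot
\begin{cases}\sqrt{C(\pi)SA/n}&\text{for all }\pi\in\Pi_{\rm M},\\[2pt] \sqrt{C(\pi)S^2A/n}&\text{for all }\pi\in\Pi.\end{cases}
$$

**Corollary 3.3 (Simulator).** *For either policy class, $O\big(H^5SA\,(S+\log(AH/\delta))/\varepsilon^2\big)$ queries give $\mathrm{SubOpt}_\Pi(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$.*

The Markov rate in Corollary 3.2 is optimal in $C,S,A$ and $n$.

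**Theorem 3.4 (Offline lower bound).** *Let $S\ge2$, $A\ge5$, $H\ge3$ and $C\ge2$. There is an $\mathcal S$-rectangular budget set with the following property. For every $n$ and every offline algorithm, some instance has an optimal Markov policy $\pi^\star$ with $C(\pi^\star)\le C$ and*
$$
\mathbb E\big[\mathrm{SubOpt}_{\Pi_{\rm M}}(\hat\pi)\big]\ge c\min\big\{1,\sqrt{CSA/n}\big\}.
$$

*Proof.* Appendix A proves the two corollaries, and Appendix B proves Theorem 3.4. ∎

## 4 Quadratic Lower Bounds with a Simulator

Corollary 3.3 uses enough samples to learn every row in total variation. We now show that this is necessary up to a logarithm and factors of $H$.

### 4.1 A Generic Reduction

Call the elements of $[\ell]\times\{\pm1\}$ *symbols*, and let $U$ be the uniform law on them. For $\theta\in[-1,1]^\ell$, put
$$
P_\theta(x,e)=\frac{1+e\theta_x}{2\ell},\qquad \|\theta\|=\frac1\ell\sum_x|\theta_x|.
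$$
Then $D_{\rm TV}(P_\theta,U)=\|\theta\|/2$. In each pair $(x,\pm1)$, call the likelier symbol *heavy* and the other *light*, breaking ties arbitrarily. The heavy symbols have total mass $\frac12+D_{\rm TV}(P_\theta,U)$.

Consider a family of RMDPs that differ only in $K$ designated rows, called *sensors*. Sensor $i$ has an arbitrary law $P_i$ of the above form. Write $\Delta_i=D_{\rm TV}(P_i,U)\le\frac12$.

**Condition 4.1 (Sensor selection with slope $\eta$).** There are a constant $J_0$ and a map $\pi\mapsto p(\pi)$ from $\Pi$ to distributions on $[K]$, both independent of the sensor laws, such that:

1. Every $\pi\in\Pi$ satisfies $J(\pi)\le J_0+\eta\sum_ip_i(\pi)\Delta_i$.
2. For each $i$, some Markov policy satisfies $J(\pi)\ge J_0+\eta(\Delta_i-\Delta_i^2)$.

Under this condition, a good policy must select a sensor that is nearly the farthest from uniform.

**Theorem 4.2 (Generic lower bound).** *Suppose Condition 4.1 holds with $K\ge10$ and $\ell\ge\ell_0$, and let $0<\varepsilon\le c\eta/\log^2\ell$. Suppose that, on every member of the family, an algorithm with $n$ adaptive queries outputs $\hat\pi\in\Pi$ satisfying $J(\hat\pi)\ge\max_{\pi\in\Pi_{\rm M}}J(\pi)-\varepsilon$ with probability at least $2/3$. Then*
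$$
n\ge \frac{c\,\eta^2K\ell}{\varepsilon^2\log\ell}.
$$

*Proof.* The proof is in Appendix C. ∎

### 4.2 Implementation for One Strike and the Global $\ell_1$ Ball

**Theorem 4.3 (One strike forces a quadratic rate).** *Let $S\ge S_0$, $A\ge2$, $H\ge\lceil\log_AS\rceil+5$ and $\rho\in(0,\frac14]$. Let $\mathcal B$ be the set of Example 2.2, or that of Example 2.3 with $k=1$. Let $0<\varepsilon\le c\rho^2/\log^2S$. Any algorithm that, on every instance, outputs a Markov policy with $\mathrm{SubOpt}_{\Pi_{\rm M}}\le\varepsilon$ with probability at least $2/3$ needs*
$$
n\ge\frac{c\,\rho^4S^2A}{\varepsilon^2\log S}
$$
*simulator queries.*

*Proof.* The proof is in Appendix D. ∎

In the hard instance, two routes merge at the symbols, where the agent chooses between a safe and a risky action. The adversary can attack either the first route or the risky action. The threat to the risky action limits how often the agent should take it. The threat to the first route makes it best to reserve that action for mass from the second route. The agent therefore gains by making the two routes distinguishable, and the gain is proportional to a total-variation distance.

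## 5 Extensions: History-Dependent Policies

A policy with memory knows which route it took, so the preceding instance is easy for it. A different coupling restores the lower bound.

**Theorem 5.1 (Simulator lower bound with memory).** *Let $S\ge S_0$, $A\ge2$ and $H\ge\lceil\log_AS\rceil+6$. There is a budget set with at most $S$ elements for which the following holds when $0<\varepsilon\le c/\log^2S$. Any algorithm that, on every instance, outputs $\hat\pi\in\Pi_{\rm H}$ with $J(\hat\pi)\ge\max_{\pi\in\Pi_{\rm M}}J(\pi)-\varepsilon$ with probability at least $2/3$ needs $cS^2A/(\varepsilon^2\log S)$ queries.*

Offline, a policy with memory can spread over all sensors and use a different decision rule after each one. Spreading improves its coverage coefficient without making any of those rules easier to learn.

**Theorem 5.2 (Offline lower bound with memory).** *In the setting of Theorem 5.1, suppose also that $A\le2^{S/4}$ and $C\ge4S$. There are data distributions $(\mu_h)$ with the following property. For every $n$ and every offline algorithm, some instance has an optimal policy $\pi^\star\in\Pi_{\rm H}$ with $C(\pi^\star)\le C$ and*
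$$
\mathbb E\big[\mathrm{SubOpt}_{\Pi_{\rm H}}(\hat\pi)\big]\ge c\min\big\{1,\sqrt{CS^2A/n}\big\}.
$$

*Proof.* Both theorems are proved in Appendix E. ∎

## 6 Discussions

**Horizon and radius.** The bounds match in $S,A,C$ and $\varepsilon$ up to logarithms. We have not determined the optimal dependence on $H$, or on $\rho$ as $\rho\to0$.

**Memory under specific budgets.** Section 5 uses a budget set designed for the lower bound. Theorem 5.2 also uses data distributions that are not generated by a behavior policy. It remains open whether history-dependent policies can be learned from $\tilde O(SA/\varepsilon^2)$ queries under the global $\ell_1$ ball.

**Computation.** Our guarantees are statistical. We do not claim that (2) can be solved efficiently.

## A Proofs of the Upper Bounds

**Lemma A.1.** *With probability at least $1-\delta$, we have $P^\star\in\hat{\mathcal P}$.*

*Proof.* Fix $h$ and $E$, and condition on the counts $N_h$. The variables $Y(s,a)=Y^{P^\star}_{h,E}(s,a)$ are then independent. For $y\ge0$, Hoeffding's inequality gives
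$$
\Pr(Y(s,a)^2>y)\le2e^{-2(\tau+\sqrt y)^2}\le \frac{e^{-2y}}{SA}.
$$
Hence
$$
\mathbb Ee^{Y(s,a)^2}=1+\int_0^\infty e^y\Pr(Y(s,a)^2>y)\,dy\le1+\frac1{SA}.
$$
By independence and Markov's inequality, $\Pr(\sum_{s,a}Y(s,a)^2>\xi)\le e^{1-\xi}$. A union bound over at most $H2^S$ pairs $(h,E)$ finishes the proof. ∎

**Lemma A.2.** *For $V:\mathcal S\to[0,H]$, distributions $p,p'$ and any radius $r$,*
$$
|T_r(p,V)-T_r(p',V)|\le\int_0^H|p(V>v)-p'(V>v)|\,dv .
$$

*Proof.* Let $v_0=\min V$. Every distribution $q$ satisfies $\langle q,V\rangle=v_0+\int_{v_0}^Hq(V>v)\,dv$. If $D_{\rm TV}(q,p)\le r$, then $q(V>v)\ge(p(V>v)-r)_+$. Equality holds for all $v\ge v_0$ when $q$ moves the highest-valued mass $r$ of $p$ to a minimizer of $V$. Thus
$$
T_r(p,V)=v_0+\int_{v_0}^H\big(p(V>v)-r\big)_+\,dv .
$$
The claim follows because $x\mapsto(x-r)_+$ is $1$-Lipschitz. ∎

**Proof of Theorem 3.1.** Work on the event of Lemma A.1. Then $J(\hat\pi)\ge\underline J(\hat\pi)\ge\underline J(\pi)$, so it suffices to bound $J(\pi)-\underline J(\pi)$.

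For every $P\in\hat{\mathcal P}$, the triangle inequality gives
$$
|P_h(E|s,a)-P^\star_h(E|s,a)|\le\frac{2\tau+Y^P_{h,E}(s,a)+Y^{P^\star}_{h,E}(s,a)}{\sqrt{N_h(s,a)\vee1}}. \tag{5}
$$
For rows without samples, (5) holds because $2\tau\ge1$.

*Proof of (3).* Fix $P\in\hat{\mathcal P}$, $b\in\mathcal B$ and $Q\in\Phi_b(P)$. In each row, define
$$
Q'=P^\star+\lambda(Q-P^\star),\qquad \lambda=\min\{1,\ b/D_{\rm TV}(Q,P^\star)\},
$$
with $\lambda=1$ if $Q=P^\star$ in that row. Then $Q'\in\Phi_b(P^\star)$. In each row,
$$
D_{\rm TV}(Q,Q')=\big(D_{\rm TV}(Q,P^\star)-b\big)_+\le D_{\rm TV}(P,P^\star)\le\frac{2(\tau+\sqrt\xi)}{\sqrt{N_h\vee1}},
$$
where the last step uses (1) and (5).

Run $\pi$ under $Q$ and $Q'$, using common actions and maximally coupled transitions until the trajectories separate. They first separate at step $h$ with probability at most
$$
\sum_{s,a}d^\pi_{Q',h}(s,a)\,D_{\rm TV}\big(Q_h(\cdot|s,a),Q'_h(\cdot|s,a)\big).
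$$
Therefore
$$
J(\pi)\le V^\pi(Q')\le V^\pi(Q)+2H(\tau+\sqrt\xi)W_1(\pi).
$$
Taking the infimum over $P$, $b$ and $Q$ proves (3).

*Proof of (4).* Fix $P\in\hat{\mathcal P}$ and $b\in\mathcal B$. Let $V_h$ and $V^\star_h$ be the functions of Proposition 2.4 for $\pi$ under $(P,b)$ and $(P^\star,b)$. Following Blanchet et al. (2023), choose $Q^\dagger\in\Phi_b(P^\star)$ to attain $T_b(P^\star_h,V_{h+1})$ in every row. Row by row,
$$
T_b(P^\star_h,V^\star_{h+1})-T_b(P_h,V_{h+1})\le\langle Q^\dagger_h,V^\star_{h+1}-V_{h+1}\rangle+T_b(P^\star_h,V_{h+1})-T_b(P_h,V_{h+1}).
$$
Unroll this inequality, use $V^\star_H=V_H$, and apply Lemma A.2. With $E_{h,v}=\{V_{h+1}>v\}$, we obtain
$$
V^\star_1(s_1)-V_1(s_1)\le\sum_{h<H}\int_0^H\sum_{s,a}d^\pi_{Q^\dagger,h}(s,a)\,\big|P_h(E_{h,v}|s,a)-P_h^\star(E_{h,v}|s,a)\big|\,dv .
$$
The set $E_{h,v}$ does not depend on $(s,a)$. Put $u_h=d^\pi_{Q^\dagger,h}/\sqrt{N_h\vee1}$. By (5), (1) and the Cauchy–Schwarz inequality, the inner sum is at most $2\tau\|u_h\|_1+2\sqrt\xi\|u_h\|_2$.

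Since $Q^\dagger\in\Phi(P^\star)$ and $J(\pi)\le V_1^\star(s_1)$, it follows that
$$
J(\pi)\le V_1(s_1)+2H\big(\tau W_1(\pi)+\sqrt\xi\,W_2(\pi)\big).
$$
Taking the infimum over $P$ and $b$ proves (4). ∎

**Proof of Corollary 3.2.** If $n\mu_h(s,a)\ge8L$, the Chernoff bound gives $N_h(s,a)\ge n\mu_h(s,a)/2$ except with probability $e^{-L}$. Otherwise $1\ge n\mu_h(s,a)/(8L)$. So, with probability at least $1-\delta$, every row has $N_h\vee1\ge n\mu_h/(8L)$. On this event,
$$
W_2(\pi)\le H\sqrt{8LC(\pi)/n},\qquad W_1(\pi)\le\sqrt{SA}\,W_2(\pi).
$$
Substitute these into (3) and (4), using $\tau^2\le L/2$ and $\xi\le2SL$. ∎

**Proof of Corollary 3.3.** Query each row $N$ times. Then $W_1(\pi)\le H/\sqrt N$ for all $\pi$. By (3), it suffices to take $N\ge4H^4(\tau+\sqrt\xi)^2/\varepsilon^2$. ∎

## B Proof of Theorem 3.4

**Construction.** Take $H=3$. For a longer horizon, let the process first wait at $s_1$. Put $k=\lfloor(A-1)/4\rfloor$ and fix $\gamma\in(0,\frac14]$.

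Every action at step 1 leads to a uniform state. At step 2, each action leads either to a state $G$ or to a state $\bot$. The only reward is $1$, received at $G$ at step 3. The actions at each state of step 2 are as follows:

- There are $2k$ *solid* actions, which reach $G$ surely.
- There are $k$ pairs, each with a *good* and a *bad* action. These reach $G$ with probabilities $\frac12+\gamma$ and $\frac12-\gamma$.
- The remaining actions reach $\bot$ surely.

Which member of each pair is good is unknown. The budget is $\sum_ab_2(s,a)\le k$ for each $s$, and zero at other steps.

**Robust values.** Let $q_s(a)$ be the probability of reaching $G$. Then $J(\pi)=S^{-1}\sum_sF_s(\pi)$, where
$$
F_s(\pi)=\min_{\sum_ab(a)\le k}\ \sum_a\pi_2(a|s)\big(q_s(a)-b(a)\big)_+ .
$$
Let $\pi^\star$ be uniform on the $3k$ solid and good actions. It satisfies $F_s(\pi^\star)\ge\frac12+\frac\gamma3$.

For any $\pi$, call a pair *misranked* if its bad action has at least the probability of its good action. Let $e_s$ be the fraction of misranked pairs at $s$, and set $x=(1-e_s)\gamma/(3-e_s)$. Let the adversary lower the solid actions, and the good actions of all correctly ranked pairs, to $\frac12+x$. This costs
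$$
2k(\tfrac12-x)+(1-e_s)k(\gamma-x)=k .
$$
Each misranked pair has weighted average value at most $\frac12$. Hence
$$
F_s(\pi)\le\tfrac12+x\le\tfrac12+\tfrac\gamma3-\tfrac{2\gamma}9e_s. \tag{6}
$$
In particular, $\pi^\star$ is optimal.

**Information bound.** Let the behavior policy agree with $\pi^\star$ at step 1. At step 2, it plays each solid or paired action with probability $1/(3kC)$ and otherwise plays a remaining action. Then $C(\pi^\star)\le C$.

Swapping the two members of one pair changes the law of the data by KL divergence at most
$$
n\cdot\frac{2}{3kCS}\cdot\frac{4\gamma^2}{1/4-\gamma^2}\le\frac{15n\gamma^2}{kCS}.
$$
Choose $\gamma=\min\{\frac14,\sqrt{kCS/(30n)}\}$. By Pinsker's inequality, the two laws are within total variation $\frac12$. Under the uniform prior on instances, each pair is therefore misranked with probability at least $\frac14$. By (6), the average suboptimality is at least $\gamma/18$. ∎

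## C Proof of Theorem 4.2

We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem that the best degree-$m$ uniform approximation of $|x|$ on $[-1,1]$ has error of order $1/m$.

**Lemma C.1 (Moment matching).** *For every even $m\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $m$ and which satisfy $\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c_1/m$.*

**Lemma C.2.** *For $\ell\ge\ell_0$, there are $\kappa\in[c_0/\log\ell,1]$, a level $w$, and priors $\Lambda_0,\Lambda_1$ on $[-1,1]^\ell$ such that:*

1. *$\|\theta\|\le w$ under $\Lambda_0$, and $\|\theta\|\ge w+\kappa$ under $\Lambda_1$.*
2. *If $\gamma\in(0,1]$ and $N\le\ell\log\ell/(11\gamma^2)$, the laws of $N$ samples from $P_{\gamma\theta}$ under the two priors are within total variation $0.03$.*

*Proof.* Let $m$ be the least even integer with $2^m\ge100\ell$. Take $\nu_0,\nu_1$ from Lemma C.1, and set $\kappa=c_1/(3m)$ and $w=\int|x|\,d\nu_0+\kappa$. Define $\Lambda_j$ by conditioning $\nu_j^{\otimes\ell}$ on the corresponding event in part 1. By Hoeffding's inequality, each event fails with probability at most $e^{-2\ell\kappa^2}\le0.01$. It remains to prove part 2 for the product priors with the bound $0.01$.

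The first coordinates of the $N$ symbols are uniform and independent of $\theta$. Condition on them, and let $n_x$ count the occurrences of $x$. The sign strings for different $x$ are then independent. Under $\nu_j$, the string $e\in\{\pm1\}^{n_x}$ has density
$$
\sum_{T\subseteq[n_x]}\gamma^{|T|}\Big(\int y^{|T|}\,d\nu_j(y)\Big)\prod_{i\in T}e_i
$$
with respect to the uniform law. Terms with $|T|\le m$ agree for $j=0,1$, and all other moments differ by at most $2$. By the Cauchy–Schwarz inequality and Parseval's identity, the two laws of this string are within total variation
$$
\Big(\sum_{k>m}\binom{n_x}{k}\gamma^{2k}\Big)^{1/2}.
$$
For $k>m$, we have $k\ge\log\ell$, so
$$
\mathbb E\binom{n_x}k\gamma^{2k}=\binom Nk\Big(\frac{\gamma^2}\ell\Big)^k\le\Big(\frac{eN\gamma^2}{k\ell}\Big)^k\le4^{-k}.
$$
Apply Jensen's inequality and sum over $x$. The total variation is at most $\ell2^{-m}\le0.01$. ∎

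**Proof of Theorem 4.2.** Set $\gamma=16\varepsilon/(\eta\kappa)$. For small enough $c$, the assumption on $\varepsilon$ gives $\gamma\le\kappa/2$. Let $N=\lfloor\ell\log\ell/(11\gamma^2)\rfloor$, and let $I$ be uniform on $[K]$.

Give sensor $i$ the law $P_{\gamma\theta_i}$. In the *null* experiment, the $\theta_i$ are i.i.d. from $\Lambda_0$ and independent of $I$. In the *planted* experiment, $\theta_I$ is drawn from $\Lambda_1$ instead.

In the planted experiment, $\Delta_I\le\gamma/2$, and $\Delta_I-\Delta_i\ge\gamma\kappa/2$ for $i\ne I$. If $p_I(\hat\pi)\le\frac12$, Condition 4.1 gives
$$
\max_{\pi\in\Pi_{\rm M}}J(\pi)-J(\hat\pi)\ge\eta\Big(\frac{\gamma\kappa}4-\frac{\gamma^2}4\Big)\ge\frac{\eta\gamma\kappa}8=2\varepsilon .
$$
So $p_I(\hat\pi)>\frac12$ with probability at least $2/3$ in the planted experiment.

In the null experiment, the run is independent of $I$. There, $p_I(\hat\pi)>\frac12$ with probability at most $1/K$. Also, sensor $I$ receives more than $N$ queries with probability at most $n/(NK)$.

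Draw in advance a sequence of answers for every row. By Lemma C.2, we can couple the experiments so that they share $I$, the algorithm's randomness and all other answer sequences, while the first $N$ answers of sensor $I$ agree with probability at least $0.97$. If these answers agree and the null run queries sensor $I$ at most $N$ times, the two runs coincide. Therefore
$$
\frac23\le0.03+\frac1K+\frac n{NK}.
$$
This gives $n\ge NK/2$. Substituting $N$, $\gamma$ and $\kappa\ge c_0/\log\ell$ proves the theorem. ∎

## D Proof of Theorem 4.3

Here and in Appendix E, let
$$
\ell=\lfloor S/2\rfloor-1,\qquad K=(S-2)A,\qquad D=\lceil\log_A(S-2)\rceil .
$$
A *routing tree* has $S-2$ leaves, all at depth $D$, and at most $A$ children per node. Each action at an internal node leads deterministically to a child, and every child is reachable. The $K$ leaf-action pairs are the sensors. Since kernels and rewards depend on the step, states can be reused across steps.

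**Construction.** Put $\sigma=\rho/2$ and $t=D+2$. Unspecified rewards are zero, and unspecified transitions lead to an absorbing state $\bot$.

1. At step 1, action 1 leads to $u$ or $w$, each with probability $\frac12$.
2. At step 2, state $u$ pays $\frac14+\frac\sigma2$ and is the root of the routing tree. The sensors are thus rows of step $t$.
3. State $w$ leads to itself until step $t$, when it leads to a symbol drawn from $U$.
4. At step $t+1$, action 1 at a symbol leads to a state $r$. Every other action at a symbol pays $\frac14-\sigma$.
5. At step $t+2$, action 1 at $r$ leads to $G$ with probability $\frac14$, and otherwise to $\bot$.
6. At step $t+3$, state $G$ pays $1$.

For a Markov policy, let $p_i$ be the probability of playing sensor $i$ from $u$. Let $f(z)$ be the probability of action 1 at symbol $z$. Define
$$
\alpha=\sum_ip_i\langle P_i,f\rangle,\qquad \beta=\langle U,f\rangle,\qquad q=\frac{\alpha+\beta}2,\qquad g=\frac{\beta-\alpha}2 .
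$$
Suppose first that the policy plays action 1 at $s_1$ and at $r$. Under the nominal kernel, it reaches $r$ with probability $q$, and symbol $z$ has value $\frac14-\sigma+\sigma f(z)$. The value at $u$ is
$$
v_u=\frac{1-\sigma}2+\sigma(q-g).
$$
The total value is $v_0+\sigma q$, where $v_0=\frac38-\frac34\sigma$.

**Part 1 of Condition 4.1.** The adversary can move mass $\rho$ from $u$ to $\bot$ at step 1, which lowers the value by $\rho v_u$. Alternatively, it can move mass $\rho$ from $G$ to $\bot$ at step $t+2$, which lowers the value by $\rho q$.

Average these two kernels' values with weights $\lambda=1/(2(1-\sigma))$ and $1-\lambda$. Since $\lambda v_u+(1-\lambda)q=\frac14+\frac q2-\lambda\sigma g$, we get
$$
J(\pi)\le v_0+\sigma q-\rho\big(\lambda v_u+(1-\lambda)q\big)=J_0+2\eta g, \tag{7}
$$
where $J_0=v_0-\rho/4$ and $\eta=\rho\lambda\sigma/2\ge\rho^2/8$.

Under both kernels, playing other actions at $s_1$ or $r$ can only lower the value. So (7) holds for every Markov policy. Finally, $2g=\sum_ip_i\langle U-P_i,f\rangle\le\sum_ip_i\Delta_i$.

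**Part 2 of Condition 4.1.** Fix $i$ and write $\Delta=\Delta_i$. Play action 1 at $s_1$ and $r$, and route to sensor $i$. Set $f=1$ on the light symbols of $P_i$ and $f=y$ on the heavy ones. Then
$$
2g=(1-y)\Delta,\qquad q=\tfrac12-\tfrac\Delta2+\tfrac y2(1+\Delta),\qquad v_u-q=(1-\sigma)(\tfrac12-q)-\sigma g .
$$
The last expression is nonnegative at $y=0$ and nonpositive at $y=\Delta$. Choose $y\in[0,\Delta]$ where it vanishes. Then $v_u=q\ge\frac14$ and $2g\ge\Delta-\Delta^2$.

We now bound the loss of this policy under any $b\in\mathcal B$. Let $V_h$ and $d_h$ be its nominal values and occupancies. Let $M_h(s,a)$ be the maximum of $V_{h+1}$ on the support of $P^\star_h(\cdot|s,a)$. The robust values of Proposition 2.4 satisfy $0\le V^b_h\le V_h$. Unrolling their difference under the nominal kernel gives
$$
\begin{aligned}
V_1(s_1)-V_1^b(s_1)&=\sum_{h,s,a}d_h(s,a)\Big[\langle P^\star_h(\cdot|s,a),V^b_{h+1}\rangle-T_{b_h(s,a)}\big(P^\star_h(\cdot|s,a),V^b_{h+1}\big)\Big]\\
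&\le\sum_{h,s,a}b_h(s,a)\,d_h(s,a)M_h(s,a).
\end{aligned}
$$
The sum $\sum_ad_h(s,a)M_h(s,a)$ equals $v_u=q$ at $s_1$ and equals $q$ at $r$. Everywhere else it is at most $\frac14\le q$.

Both budget sets satisfy $\sum_{h,s}\max_ab_h(s,a)\le\rho$, so the loss is at most $\rho q$. Using $v_u=q$ and the identity in (7),
$$
J(\pi)\ge v_0+\sigma q-\rho q=J_0+2\eta g\ge J_0+\eta(\Delta-\Delta^2).
$$
Thus Condition 4.1 holds for $\Pi_{\rm M}$ with $\eta\ge\rho^2/8$. Theorem 4.2 completes the proof. ∎

## E Proofs for History-Dependent Policies

### E.1 Construction

Put $t=D+4$. Again, unspecified rewards are zero and unspecified transitions lead to $\bot$.

1. At step 1, every action leads to $u$ or $w$, each with probability $\frac12$.
2. At step 2, state $u$ leads to $u$, and state $w$ leads to a state $o$.
3. At step 3, state $u$ pays $1$ and leads to $u$. Every other state leads to a state $\mathrm{win}$. These other states include $o$ and $\ell$ *guess states* $x\in[\ell]$. At a guess state, action 1 is the guess $+1$, and every other action is the guess $-1$.
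4. At step 4, states $u$ and $\mathrm{win}$ each pay $1$. State $u$ is the root of the routing tree, so the sensors are rows of step $t$.
5. At step $t+1$, action 1 at a symbol is a *bet*, which pays $0$ and leads to $G$. Every other state-action pair at this step, including those at $\bot$, pays $\frac12$.
6. At step $t+2$, state $G$ pays $1$.

The budget set has $2\ell+1$ elements. The vector $b^0$ puts radius $\frac34$ on the rows of $o$ at step 3. For each symbol $z=(x,e)$, the vector $b^z$ puts:

- radius $1$ on the rows of $w$ at step 2;
- radius $\frac12$ on the rows of guess state $x$ at step 3 that guess $e$;
- radius $1$ on all sensors;
- radius $1$ on the bet at $z$.

All other radii are zero.

**Upper bound for every policy.** For $\pi\in\Pi_{\rm H}$, let $p_i$ be the probability of playing sensor $i$, given that step 1 leads to $u$. Let $f_i(z)$ be the probability of then betting, given sensor $i$ and symbol $z$, and put $\bar f=\sum_ip_if_i$. Let $g(x,e)$ be the probability of guessing $e$ when sent from $w$ to $x$. These quantities depend only on $\pi$, and $g(x,1)+g(x,-1)=1$.

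Let $Q^0\in\Phi_{b^0}(P^\star)$ move mass $\frac34$ from $\mathrm{win}$ to $\bot$ in the rows of $o$. For $z=(x,e)$, let $Q^z\in\Phi_{b^z}(P^\star)$ send $w$ to $x$, move half the mass of the guess $e$ at $x$ to $\bot$, send every sensor to $z$, and send the bet at $z$ to $\bot$. Adding the rewards of the two branches gives
$$
2V^\pi(Q^0)=\frac{13}4+\frac12\sum_ip_i\langle P_i,f_i\rangle,\qquad 
2V^\pi(Q^z)=4-\frac{\bar f(z)+g(z)}2 . \tag{8}
$$
Average these with weight $\lambda\in[0,1]$ on $Q^0$ and weight $(1-\lambda)/(2\ell)$ on each $Q^z$:
$$
2J(\pi)\le\frac{15-2\lambda}4+\frac12\sum_ip_i\big\langle\lambda P_i-(1-\lambda)U,\ f_i\big\rangle . \tag{9}
$$
At $\lambda=\frac12$, this yields
$$
J(\pi)\le\frac74+\frac18\sum_ip_i\langle P_i-U,f_i\rangle\le\frac74+\frac18\sum_ip_i\Delta_i . \tag{10}
$$

**A family of good policies.** Let $p$ be supported on sensors that share a common distance $\Delta_i=\Delta$, and put $y=\Delta/(1+\Delta)$. The policy $\pi^p$ selects a sensor according to $p$. After sensor $i$, it bets with probability $1-y$ on the heavy symbols of $P_i$, and never on the light ones. At the guess states it uses
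$$
g(z)=1-\tfrac y2-\bar f(z).
$$
This is a valid rule because $\bar f\ge0$ and $\bar f(x,1)+\bar f(x,-1)=1-y$. Outside the tree, $\pi^p$ uses only actions 1 and 2, and it plays action 1 at $\bot$. If $p$ is a point mass, then $\pi^p$ is Markov.

We check backwards in time that the kernels in (8) are worst cases for $\pi^p$.

- *Under $b^z$, after sensor $i$.* The worst-case value at $z$ is $\frac12(1-f_i(z))$. Every other state has value at least $\frac12$. So sending each sensor to $z$ is worst.
- *At step 4.* State $u$ has value at least $1$, state $\mathrm{win}$ has value $\frac32$, and all other states have value $\frac12$. So moving mass to $\bot$ is worst at step 3, under both $b^z$ and $b^0$.
- *Under $b^z$, at step 3.* State $u$ has value at least $2$, guess state $x$ has value $\frac32-\frac12g(z)$, and all other states have value $\frac32$. So sending $w$ to $x$ is worst.

For $i$ in the support of $p$, we have $\langle P_i,f_i\rangle=(1-y)(\frac12+\Delta)=\frac12+\frac y2$. Both expressions in (8) therefore equal $\frac72+\frac y4$, and
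$$
J(\pi^p)=\frac74+\frac{\Delta}{8(1+\Delta)}\ge\frac74+\frac{\Delta-\Delta^2}8 . \tag{11}
$$

### E.2 Proof of Theorem 5.1

By (10), and by (11) with point masses $p$, Condition 4.1 holds for $\Pi_{\rm H}$ with $\eta=\frac18$. Apply Theorem 4.2. ∎

### E.3 Proof of Theorem 5.2

Let $P_i=P_{\gamma\theta_i}$, where the $\theta_{ix}$ are independent uniform signs and
$$
\gamma=\min\Big\{\frac1{16},\ \sqrt{\frac{CK\ell}{272\,n}}\Big\}.
$$
Every sensor has $\Delta_i=\gamma/2$. Let $\pi^\star=\pi^p$ with $p$ uniform on $[K]$.

**Optimality.** Take $\lambda=1/(2+\gamma)$ in (9). Then $\lambda P_i-(1-\lambda)U$ is zero on heavy symbols and negative on light ones. So every policy satisfies
$$
J(\pi)\le\frac{15-2\lambda}8=\frac74+\frac{\gamma}{8(2+\gamma)}.
$$
By (11), $\pi^\star$ attains this value.

**Coverage.** For $4\le h\le t$, let $\omega_h$ be the law of $(s_h,a_h)$ under $\pi^\star$ started at the root. This law does not depend on $\theta$. Let $\bar\omega$ be uniform on $\mathcal S\times\{1,2\}$. Define
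$$
\mu_h=\begin{cases}\frac12\omega_h+\frac12\bar\omega,&4\le h<t,\\[2pt] \frac1C\,\omega_t+\big(1-\frac1C\big)\mathbf 1_{(\bot,1)},&h=t,\\[2pt] \bar\omega,&\text{otherwise,}\end{cases}
$$
and sample the steps independently.

No row at steps $4,\dots,t-1$ can be perturbed. So, under any $Q\in\Phi(P^\star)$, the occupancy of each tree row is at most its weight under $\omega_h$, and all remaining mass at step $t$ is at $(\bot,1)$. Hence $d^{\pi^\star}_{Q,h}/\mu_h\le\max\{4S,C\}=C$ everywhere. This gives $C(\pi^\star)\le C$.

**Information bound.** Only the sensor samples depend on $\theta$. Let $Z_{ix}$ be the sum of the signs $e$ over all observed transitions from sensor $i$ to a symbol $(x,e)$. The posterior mean of $\theta_{ix}$ is $\tanh(Z_{ix}\operatorname{artanh}\gamma)$, whose absolute value is at most $2\gamma|Z_{ix}|$. Taking posterior expectations in the first inequality of (10) gives
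$$
\mathbb EJ(\hat\pi)\le\frac74+\frac\gamma{16}\cdot\frac{2\gamma}{\ell}\,\mathbb E\max_i\sum_x|Z_{ix}| . \tag{12}
$$

Fix $\theta$, $i$ and $\zeta\in\{\pm1\}^\ell$. Then $\sum_x\zeta_xZ_{ix}$ is a sum of $n$ i.i.d. variables $X\in\{-1,0,1\}$ with $\mathbb EX^2=1/(CK)$ and $|\mathbb EX|\le\gamma/(CK)$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
$$
\mathbb E\exp\Big(16\gamma\sum_x\zeta_xZ_{ix}\Big)\le\exp\Big(\frac{272\,n\gamma^2}{CK}\Big)\le e^\ell .
$$
The assumptions $S\ge S_0$ and $A\le2^{S/4}$ give $\log K\le\ell$. Summing over the $K2^\ell$ pairs $(i,\zeta)$ and applying Jensen's inequality,
$$
16\gamma\,\mathbb E\max_i\sum_x|Z_{ix}|\le\log K+\ell\log2+\ell\le3\ell .
$$
By (12), $\mathbb EJ(\hat\pi)\le\frac74+\frac\gamma{16}\cdot\frac38$. On the other hand, $J(\pi^\star)\ge\frac74+\frac\gamma{16}\cdot\frac78$. The average suboptimality over the prior is thus at least $\gamma/32$. Since $K\ell\ge cS^2A$, the theorem follows. ∎
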